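# Same-Source Questions Are Enough: A Converse to Data Processing for Mutual Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual evaluation scores AI agents by asking an overseer which of their reports come from the same source. The data processing inequality shows that post-processing cannot raise such a score. We prove the converse. If one panel of agents does at least as well as another in every same-source game, then the second panel's reports are an agent-by-agent post-processing of the first's. For two agents, a constant violation is exposed with $O(R\ell^2)$ tasks, where $\ell$ is the report length and $\ln R$ bounds the pointwise mutual information. This order is optimal among all gaming-resistant evaluators, including those that read the reports. Two consequences follow. On any finite alphabet, the uniform limits of same-source scores are exactly the continuous gaming-resistant scores. Same-source games also decide whether one agent is at least as useful as another on every downstream task, which gives Blackwell's theorem without ground truth. The main tool is a de Finetti-type theorem: an adversary who sees all the reports, shuffled among decoys, can do little more than process each one separately.

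## 1 Introduction

How much can we learn about AI agents if the only fact we can verify is which task each report was written for? We call this fact the *provenance* of a report. Whoever hands out the tasks knows it, even if they cannot judge a single answer.

Robertson and Koyejo (2026) build an evaluation method on provenance. Their overseer decides whether two reports share a source, and its success measures total variation mutual information (TVD-MI). The data processing inequality (DPI) makes the optimal score resistant to gaming. Their experiments suggest that the score also tracks quality, but they offer this as evidence and not as a guarantee.

The DPI is only a soundness statement, and a constant score satisfies it too. It leaves open whether provenance questions miss real differences between agents. It also says nothing about whether an evaluator who reads the reports could find those differences with fewer tasks. We answer both questions. The pair test does miss differences. A line-up of many reports misses none, and its worst-case cost is optimal up to a constant.

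**Our Results.** A *panel* is the joint law of the agents' reports on one task. Write $\ell$ for the logarithm of the alphabet size, which for text is proportional to its length. Write $R$ for the largest ratio between the panel and the product of its marginals.

1. **Same-source games are complete.** Suppose panel $Q$ is at distance $\delta$ from every post-processing of panel $P$. For a fixed number of agents, some game with $N$ tasks prefers $Q$ by at least $\delta-O((R\ell^2/N)^{1/4})$ (Theorem 4.1).
2. **They represent all gaming-resistant scores.** Every continuous score obeying the DPI on a finite alphabet is a uniform limit of values of same-source games (Theorem 4.2).
3. **Provenance determines quality.** Agent $A$ is at least as useful as agent $B$ on every downstream task exactly when no same-source game prefers $B$. Further runs of $A$ and $B$ can serve as the only peers (Theorem 4.3).
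4. **Reading the reports saves nothing in the worst case.** Every gaming-resistant evaluator needs $\Omega(R\ell^2)$ tasks to expose some constant violations (Theorem 4.4).

**Roadmap.** Section 3 defines the games and states the main technical theorem. Section 4 gives its consequences and the matching lower bound. Section 5 discusses limitations. Complete proofs are in Appendix A.

## 2 Background and Related Work

**Peer Prediction and Mutual Evaluation.** Kong and Schoenebeck (2019) derive truthfulness from the DPI, and Schoenebeck and Yu (2021) implement information scores with a variational critic. Robertson and Koyejo (2026) make the critic a player, and Robertson (2026) studies the score obtained when that player re-optimizes. Our games are scored in the same way.

For payment rules fixed in advance, Kong (2020) obtains the DPI with finitely many tasks, and Kong (2022) approximates payments that reward reaching a target distribution. Such rules need at least $2e^\ell$ tasks if they are nontrivial and vanish at independence (Kong, 2026; see also Aznag et al., 2026). That bound does not apply to an overseer who re-optimizes.

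**Comparison of Experiments.** Blackwell (1953) proved that one signal is better than another in every decision problem exactly when it can be garbled into the other. Le Cam (1964) made this quantitative. There are analogues for several players (Lehrer, Rosenberg and Shmaya, 2010) and for quantum states (Buscemi, 2012). In those theorems the referee knows a state or prepares trusted inputs. Our referee knows only how it shuffled the reports.

**De Finetti Theorems and Subsampling.** We use the method of conditioning on a few variables to remove correlation (Montanari, 2008; Barak, Raghavendra and Steurer, 2011; Raghavendra and Tan, 2012). The closest result is the de Finetti theorem of Brandão and Harrow (2013). It approximates a symmetric *non-signaling* strategy on independent inputs by a *mixture* of local strategies. Subsampling theorems for dense constraint problems and free games are related (Alon et al., 2003; Barak et al., 2011; Aaronson, Impagliazzo and Moshkovitz, 2014), and Theorem 3.4(b) is a result of that kind. Hiding real questions among decoys goes back at least to Feige and Kilian (2000).

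**Simulation and Testing.** Our order on panels is the single-copy case of non-interactive simulation (Kamath and Anantharam, 2016). Recent bounds in that area count the input copies needed to produce one output (Wang, 2026). We count the outputs needed to expose an imitation. A general identity test can need about the square root of the support size (Paninski, 2008), which is exponential in $\ell$.

**What is new here?** Approximation by a mixture is too weak for a converse, because shared randomness can reproduce any joint law on a single task. Theorem 3.4(a) extracts *one* local channel, accurate in total variation, from an adversary with unrestricted signaling. The number of tasks is polynomial in $\ell$, and we determine its exact order in $R$ and $\ell$.

## 3 Theoretical Framework

This section defines same-source games and bounds what a dishonest overseer can do in a line-up. All alphabets are finite, logarithms are natural, and total variation distance $\mathrm{TV}$ takes values in $[0,1]$.

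### 3.1 Panels and Same-Source Games

**Definition 3.1 (Panel and Deficiency).** A *panel* of $m\ge2$ agents is a law $P$ on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$. Let $P^-$ be the product of its marginals, and put
$$r_P=P/P^-,\qquad R(P)=\max r_P,$$
with $0/0=0$. A *local channel* $K=K_1\otimes\dots\otimes K_m$ applies a separate stochastic map to each report. For a panel $Q$ on $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_m$, the *deficiency* is
$$\delta(P,Q)=\min_{K\text{ local}}\mathrm{TV}(KP,Q).$$
A score $F$ is *gaming-resistant* if $F(KP)\le F(P)$ for all $P$ and all local $K$.

**Definition 3.2 (Same-Source Game).** A game $G$ with $N$ tasks specifies a law for a tuple $\pi=(\pi_1,\dots,\pi_m)$ of injections $\pi_a:[n_a]\to[N]$, a finite answer set, and a payoff $u(\pi,\text{answer})\in[0,1]$. It is played as follows.

1. **Nature** draws $N$ independent tuples of reports from $P$.
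2. **The mechanism** independently draws the provenance $\pi$. For each agent $a$, it lists that agent's reports on tasks $\pi_a(1),\dots,\pi_a(n_a)$.
3. **The overseer** sees the $m$ lists, but not $\pi$, and gives an answer.
4. **The mechanism** pays $u(\pi,\text{answer})$.

The *value* $V_G(P)$ is the largest expected payment that an overseer can achieve.

The rules never mention the reports, so one game applies to panels on any alphabets. The pair test of Robertson and Koyejo has $m=N=2$, shows one report per agent, and has value $\frac12(1+\mathrm{TV}(P,P^-))$. Every $V_G$ is gaming-resistant, since the overseer could apply $K$ to the lists itself. It is also $N$-Lipschitz in total variation.

### 3.2 Line-Ups and Forgers

**Definition 3.3 (Line-Up).** A *line-up of size $n$* is an array $X^1,\dots,X^{2n}$ of independent rows with one column per agent. Rows $1,\dots,n$ are *real* and have law $P$. The remaining rows are *decoys* and have law $P^-$.

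Each column is shuffled uniformly and independently. A *forger* is any randomized map that sees all the shuffled columns and gives each entry of column $a$ a label in $\mathcal Z_a$. Undoing the shuffles yields label rows $Z^1,\dots,Z^{2n}$. We write $\mathcal F_n(P)$ for the compact convex set of laws of $Z^{1:n}$ that forgers can produce.

A decoy row takes its entries from $m$ unrelated tasks, so a line-up uses $(m+1)n$ tasks. For $g:\mathcal Z^k\to[0,1]$ with $k\le n$, the *labeling game* $G_{g,n}$ asks the overseer for labels and pays $g(Z^{1:k})$. This is a same-source game, since the payment depends only on the answer and the provenance. Nobody checks that a label resembles its report.

A forger can also model collusion. Agents who receive their signals in shuffled order, share a secret key, and pool everything with the overseer together form one forger.

### 3.3 Statistical Limits on Forgery

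We measure a forgery by the fraction of its rows that must be changed to make it perfect. For laws on $\mathcal Z^n$, let $\bar d$ be the minimum over couplings of $\frac1n\sum_i\Pr(Z^i\ne\tilde Z^i)$. Define
$$\delta_n(P,Q)=\min_{\lambda\in\mathcal F_n(P)}\bar d(\lambda,Q^{\otimes n}).$$

**Theorem 3.4 (Forgers Are Nearly Local).** *Let $R\ge1$ and $\ell\ge\max\{1,\ln|\mathcal Z_1|,\dots,\ln|\mathcal Z_m|\}$. Put*
$$\eta_n=P(r_P>R)+3\left(\frac{m^2\ell^2R}{n}\right)^{1/4}.$$

*(a) For every panel $Q$ on $\mathcal Z$,*
$$\delta(P,Q)-\eta_n\le\delta_n(P,Q)\le\delta(P,Q).$$

*(b) For every forger and every $k\le n$, the law of $Z^{1:k}$ is within $k\eta_n$ in total variation of a mixture of laws $(KP)^{\otimes k}$ with $K$ local.*

The alphabets of $P$ do not enter the bound. Its first term vanishes when $R\ge R(P)$. For $R>1$, that term is at most $(\mathrm{KL}(P\|P^-)+1)/\ln R$, by Markov's inequality applied to $(\ln r_P)_+$. A bound on Shannon information therefore also suffices.

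*Proof sketch.* Reveal the reports and labels of about $t$ decoy rows. Given these, the labels of one more decoy row are nearly a local function of its reports, with relative entropy error $m\ell/t$. The forger is not told which rows are real, so the same conclusion holds for a real row at the cost of a factor $R$.

The revealed rows carry only $O(tm\ell)$ nats about the $n$ real rows. Conditioning on them therefore leaves a typical real row with input law near $P$. If the forgery is good, it also leaves the label law near $Q$. Hence a single local channel carries $P$ close to $Q$. Taking $t\approx\sqrt{Rn}$ balances the errors. ∎

### 3.4 Implementing the Test: Real or Forged?

The theorem gives a test for which the mechanism needs no description of $P$ or $Q$. A forger labels a line-up from $P$. A critic then receives either the unshuffled labels $Z^{1:n}$ or $n$ real rows from $Q$, and says which it received. As in TVD-MI, the critic's score is its true positive rate plus its true negative rate minus one. The forger receives the negative of this score.

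By the minimax theorem, the value of this zero-sum game is
$$\Delta_n(P,Q)=\min_{\lambda\in\mathcal F_n(P)}\mathrm{TV}(\lambda,Q^{\otimes n})=\max_{g:\mathcal Z^n\to[0,1]}\Big[\mathbb E_{Q^{\otimes n}}g-V_{G_{g,n}}(P)\Big].\tag{1}$$
We have $\bar d\le\mathrm{TV}$, and a forger may apply the best local channel to every report. Therefore
$$\delta(P,Q)-\eta_n\le\Delta_n(P,Q)\le n\,\delta(P,Q).\tag{2}$$

## 4 Findings

Throughout this section, $\ell$ and $\eta_n$ are as in Theorem 3.4, and implied constants are absolute.

### 4.1 Same-Source Games Are Complete

**Theorem 4.1 (Converse to the DPI).** *We have $V_G(Q)\le V_G(P)$ for every same-source game $G$ if and only if $Q=KP$ for some local channel $K$. Moreover:*

*(a) For every $n$, some game with $(m+1)n$ tasks has $V_G(Q)-V_G(P)\ge\delta(P,Q)-\eta_n$.*

*(b) Let $\varepsilon,\gamma\in(0,1)$. Suppose panels $P^{(1)},\dots,P^{(h)}$ satisfy $R(P^{(j)})\le R$ and $\delta(P^{(j)},Q)\ge\varepsilon$. Then a single game with*
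$$O\big(m^3R\,\ell^2\,\varepsilon^{-6}\ln(2h/\gamma)\big)$$
*tasks has $V_G(Q)\ge1-\gamma$ and $V_G(P^{(j)})\le\gamma$ for every $j$.*

Part (b) can be read as a contract for effort. Let $Q$ describe careful work, and let the $P^{(j)}$ describe cheaper signals. The game pays for $Q$ and almost never pays for a cheaper signal, even when the agents and the overseer collude as in Section 3.2.

### 4.2 Same-Source Games Represent Every Gaming-Resistant Score

Consider any judge $g:\mathcal Z^k\to[0,1]$ that reads the reports on $k$ tasks. The smallest gaming-resistant score above its expected payment is
$$U_g(P)=\max_{K\text{ local}}\mathbb E_{(KP)^{\otimes k}}g.$$

**Theorem 4.2 (Representation).**

*(a) For every judge $g$, every $n\ge k$ and every panel $P$,*
$$U_g(P)\le V_{G_{g,n}}(P)\le U_g(P)+k\eta_n.$$

*(b) A function $F$ from the panels on $\mathcal Z$ to $[0,1]$ is a uniform limit of values of same-source games if and only if it is continuous and gaming-resistant under local channels $\mathcal Z\to\mathcal Z$.*

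The game in (a) is explicit and does not depend on $P$. Its value is exactly gaming-resistant for every $n$.

### 4.3 Provenance Determines Quality

Let $S$ be a random source with full support, and let agents $A$ and $B$ be channels from sources to reports. Let $X_A,X_A'$ be two runs of $A$, let $X_B$ be a run of $B$, and let $Y$ be a peer's report. All four are conditionally independent given $S$. We compare the panels
$$P_A=\mathrm{Law}(X_A,X_A',Y),\qquad P_B=\mathrm{Law}(X_B,X_A',Y).$$

A *downstream task about $Y$* is a finite action set with a utility $w(Y,\text{action})\in[0,1]$. Let $\rho_Y$ be the largest gain in optimal expected utility, over all such tasks, from reading $X_B$ instead of $X_A$. Define $\rho_S$ in the same way. Thus $\rho_S=0$ says that $A$ is at least as useful as $B$ on every benchmark whose ground truth is determined by the source.

**Theorem 4.3 (Blackwell's Theorem Without Ground Truth).** *Let $R\ge R(\mathrm{Law}(X_A,S))$, and let $\ell\ge1$ bound the logarithms of the alphabet sizes of $P_B$.*

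*(a) If $\rho_S=0$, then $V_G(P_B)\le V_G(P_A)$ for every same-source game.*

*(b) If $\rho_Y\ge\varepsilon>0$, then some game with $O(R^2\ell^2\varepsilon^{-12}\ln^6(2R/\varepsilon))$ tasks has $V_G(P_B)\ge0.99$ and $V_G(P_A)\le0.01$.*

*(c) The converse of (a) holds whenever the laws of $Y$ given $S=s$ are linearly independent, in particular when $Y=S$. It also holds when $Y$ consists of $|\mathcal S|$ further runs of each of $A$ and $B$, where $\mathcal S$ is the source alphabet.*

The second run of $A$ matters. Suppose $S$ consists of two fair bits, $A$ reports the first, and $B$ reports the second. Then $(X_A,S)$ and $(X_B,S)$ differ by a relabeling, so no game separates them. Including $X_A'$ rules out that relabeling.

### 4.4 No Evaluator Does Better

An *$N$-task evaluator* is any family $\mathcal G$ of functions $\mathcal X^N\to[0,1]$, with score $V(P)=\sup_{g\in\mathcal G}\mathbb E_{P^{\otimes N}}g$. This covers fixed payment rules, critics that re-optimize, and same-source games. The functions may read the reports and may be designed with knowledge of both panels.

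**Theorem 4.4 (Optimality).** *There are constants $c,C>0$ with the following property. For every even integer $R\ge2$ and every $\ell\ge C\ln R$, there are two-agent panels $P,Q$ on common alphabets of size at most $e^\ell$ such that:*

*(a) $r_P$ and $r_Q$ take only the values $0$ and $R$, so $P$ and $Q$ have the same $f$-mutual information for every $f$;*

*(b) $\delta(P,Q)\ge1/4$;*

*(c) every gaming-resistant evaluator with $N\le cR\ell^2$ tasks has $V(Q)\le V(P)+e^{-c\ell}$.*

Together with Theorem 4.1(b), this shows that the worst-case number of tasks needed to expose a deficiency of $1/4$ is $\Theta(R\ell^2)$ in this range.

*Proof sketch.* The attack is an algebraic form of the mode collapse studied by McAllester and Stratos (2020) and by Robertson and Koyejo (2026). Under $Q$, the agents share one of $R/2$ tags and an inner-product correlation. Under $P$, the first agent's vector is confined to a quadric. This lowers the rank of the joint law, and post-processing cannot restore it. The agents hide the quadric with a secret change of basis for each tag. Each secret has order $\ell^2$ bits, and the collapse stays invisible until order $\ell^2$ tasks per tag have been seen. ∎

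### 4.5 Yes-or-No Answers Are Not Enough

The labeling games ask for long answers. A single yes-or-no answer cannot replace them, however many reports are shown.

**Proposition 4.5.** *There are two-agent panels $P,Q$ with $\delta(P,Q)>0$ such that $P$ scores at least as well as $Q$ in every $f$-mutual information and in every same-source game with two possible answers.*

The example carries the known gap between two-action and general decision problems (see Bertschinger and Rauh, 2014) over to any number of tasks.

## 5 Discussion

These results give the proposal of Robertson and Koyejo an exact scope. Provenance suffices to decide dominance, both between panels and, with suitable peers, between agents. When each of two agents wins some game in the setting of Theorem 4.3(c), each is also better on some downstream task. Ranking them then requires a choice of task.

The two parameters behave differently. Report length has a polynomial cost, so the size of the space of texts is not the obstacle. Shared information has an exponential cost. When reports identify their source too easily, a small line-up hides nothing from the forger.

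### 5.1 Limitations and Future Directions

**Computation.** Values assume an optimal overseer. The upper bounds on a forger's payment hold for weaker overseers too, and the honest strategy in Theorem 4.1 simply copies the reports. However, the separating payoff depends on the panels, and we give no efficient algorithm to find it. The game of Section 3.4 leaves that search to the critic.

**Accuracy.** The dependence on $R$ and $\ell$ in Theorem 4.1 is optimal at constant accuracy. We do not claim that the powers of $\varepsilon$ and $m$ are optimal, or that $R^2$ is needed in Theorem 4.3.

**Overlap attacks.** A game rewards information that the agents really hold. Agents who all read the whole source and copy it form a more informative panel. No gaming-resistant score can penalize them, so brevity must be enforced separately.

## 6 Conclusions

The data processing inequality for mutual evaluation has a converse. Same-source games detect every failure of post-processing dominance, approximate every continuous gaming-resistant score, and recover Blackwell's order without ground truth. Their worst-case cost at constant accuracy is $\Theta(R\ell^2)$ tasks for two agents, and no gaming-resistant evaluator improves on that order.

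**Statement of Broader Impact.** These guarantees concern the information that an ideal reader can extract from a report. They do not show that a report is literally true or easy to read. A systematic, invertible lie preserves information and must be caught by other means.

## A Proofs

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and two standard facts.

- **(F1)** $\mathbb E\,\mathrm{TV}(\mathrm{Law}(U\mid T),\mathrm{Law}(U))\le\sqrt{I(U;T)/2}$.
- **(F2)** If $U^1,\dots,U^n$ are independent, then $\sum_iI(U^i;T)\le I(U^{1:n};T)$.

### A.1 Proof of Theorem 3.4

Applying an optimal local channel to every report, and coupling row by row, gives $\delta_n\le\delta$. We prove the remaining claims for a fixed forger.

**Parameters.** Put $L=m\ell\ge\ln|\mathcal Z|$, $\theta=(L^2R/n)^{1/4}$ and $t=\lceil\sqrt{Rn}\rceil$. Then
$$RL/t\le\theta^2,\qquad (t-1)L/n\le\theta^2.\tag{3}$$
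The claims are trivial unless $3\theta<1$. We may therefore assume $n>324R$, which gives $t\le n/2$. In (b) we may likewise assume $3k\theta<1$, which gives $k\le n/2$.

**Symmetries.** Averaging over the shuffles makes the forger a channel from report arrays to label arrays that commutes with separate permutations of the columns' entries. Let $\mu$ be the joint law of the two arrays. Let $\nu$ be their joint law, under the same channel, when row 1 is drawn from $P^-$ instead of $P$. Then:

- Under $\mu$, the real rows are exchangeable, and so are the decoy rows.
- Under $\nu$, the entries in rows $\{1,n+1,\dots,2n\}$ can be permuted separately in each column, together with their labels, without changing the law.
- The two laws satisfy $\mu=r_P(X^1)\,\nu$.

**Revealed rows.** Let $T_{\sigma,\tau}$ consist of the labels of the last $\sigma$ real rows, together with the reports and labels of the first $\tau$ decoy rows. Draw $\sigma$ and $\tau$ uniformly from $\{0,\dots,t-1\}$, independently of each other and of everything else. Put $T=(\sigma,\tau,T_{\sigma,\tau})$.

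For each value of $T$, define a local channel $K^T=\bigotimes_aK_a^T$ by
$$K_a^T(z\mid x)=\nu(Z_a^1=z\mid X_a^1=x,\ T),$$
with arbitrary values where the conditioning event is null.

**Step 1: row 1 is labeled almost locally.** In this step entropies are taken under $\nu$, and $-a$ denotes all columns other than $a$. The chain rule gives $H(Z^1\mid X^1,T)\ge\sum_aH(Z^1_a\mid X^1,Z^1_{-a},T)$. Hence
$$
\begin{aligned}
D&:=\mathbb E_\nu\,\mathrm{KL}\big(\nu(Z^1\mid X^1,T)\,\big\|\,K^T(\cdot\mid X^1)\big)\\
&=\sum_aH(Z_a^1\mid X_a^1,T)-H(Z^1\mid X^1,T)\\
&\le\sum_a\Big[H(Z_a^1\mid X_a^1,T)-H(Z_a^1\mid X_a^1,X^1_{-a},Z^1_{-a},T)\Big].
\end{aligned}
$$
Fix $a,\sigma,\tau$, and swap rows $1$ and $i=n+\tau+1$ in every column except $a$. This preserves $\nu$ and fixes $T_{\sigma,\tau}$. Therefore
$$
\begin{aligned}
H(Z_a^1\mid X_a^1,X^1_{-a},Z^1_{-a},T_{\sigma,\tau})&=H(Z_a^1\mid X_a^1,X^i_{-a},Z^i_{-a},T_{\sigma,\tau})\\
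&\ge H(Z_a^1\mid X_a^1,T_{\sigma,\tau+1}).
\end{aligned}
$$
After this substitution, the average over $\tau$ telescopes to at most $\ell/t$ for each $a$. Thus $D\le L/t$.

Let $e=\mathrm{TV}(\nu(Z^1\mid X^1,T),K^T(\cdot\mid X^1))$. Pinsker's inequality gives $\mathbb E_\nu e^2\le L/(2t)$. Using $e\le1$, the Cauchy–Schwarz inequality and (3),
$$\mathbb E_\mu e\le P(r_P>R)+\sqrt{R\,\mathbb E_\nu e^2}\le P(r_P>R)+\theta/\sqrt2.\tag{4}$$
The ratio $\mu/\nu$ depends only on $X^1$, so $\mu(Z^1\mid X^1,T)=\nu(Z^1\mid X^1,T)$ holds $\mu$-almost surely. Thus (4) also describes how a real row is labeled. From now on we work under $\mu$.

**Step 2: conditioning preserves the input law.** The revealed decoy reports are independent of $X^{1:n}$. The revealed labels take at most $\exp((\sigma+\tau)L)$ values. Hence
$$I(X^{1:n};T_{\sigma,\tau})\le(\sigma+\tau)L.$$
The first $n-\sigma\ge n/2$ rows are exchangeable given $T_{\sigma,\tau}$. By (F2) and (3),
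$$I(X^1;T)\le 2(t-1)L/n\le2\theta^2.$$
So (F1) gives $\mathbb E\,\mathrm{TV}(\mu(X^1\mid T),P)\le\theta$. Channels contract total variation, so combining this with (4) yields
$$\mathbb E\,\mathrm{TV}\big(\mu(Z^1\mid T),K^TP\big)\le P(r_P>R)+\big(1+1/\sqrt2\big)\theta.\tag{5}$$

**Step 3: conditioning preserves the target law.** Let $\beta$ be the $\bar d$-distance from the law of $Z^{1:n}$ to $Q^{\otimes n}$. Both laws are exchangeable, so we can symmetrize an optimal coupling. Use it to generate $\tilde Z^{1:n}\sim Q^{\otimes n}$ from $Z^{1:n}$ and fresh randomness. The symmetries of $\mu$ persist, and $\Pr(Z^1\ne\tilde Z^1)=\beta$.

The revealed decoy reports may have large entropy, so we bound their contribution separately. For $1\le j\le n$, put
$$c_j=I(\tilde Z^{1:n};X^{n+j}\mid X^{n+1:n+j-1}).$$
The decoy reports are independent, and the decoy rows are exchangeable. Therefore
$$c_j=I(\tilde Z^{1:n},X^{n+1:n+j-1};X^{2n}),$$
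which is nondecreasing in $j$. Also $\sum_{j\le n}c_j\le H(\tilde Z^{1:n})\le nL$. It follows that $\sum_{j\le\tau}c_j\le\tau L$. Adding the entropy of the revealed labels gives
$$I(\tilde Z^{1:n};T_{\sigma,\tau})\le(\sigma+2\tau)L.$$
The rows $\tilde Z^i$ are independent. As in Step 2, we obtain $I(\tilde Z^1;T)\le3(t-1)L/n\le3\theta^2$. The coupling inequality and (F1) now give
$$\mathbb E\,\mathrm{TV}\big(\mu(Z^1\mid T),Q\big)\le\beta+\sqrt{3/2}\,\theta.\tag{6}$$

Every $K^T$ is local, and $1+1/\sqrt2+\sqrt{3/2}<3$. By (5) and (6),
$$\delta(P,Q)\le\mathbb E\,\mathrm{TV}(K^TP,Q)\le\beta+\eta_n.$$
Minimizing over forgers proves (a).

**Step 4: several rows.** This step is the usual information-theoretic de Finetti argument. Fix $\tau$, and put $h_i=H(Z^1\mid T_{i,\tau})\in[0,L]$ for $0\le i<n$. By exchangeability, for fixed $\sigma$,
$$\mathbb E\,\mathrm{KL}\big(\mu(Z^{1:k}\mid T_{\sigma,\tau})\,\big\|\,\mu(Z^1\mid T_{\sigma,\tau})^{\otimes k}\big)=\sum_{j=0}^{k-1}(h_\sigma-h_{\sigma+j}).$$
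The $j$th term averages over $\sigma$ to at most $jL/t$. The sum therefore averages to at most $k^2L/(2t)\le k^2\theta^2/2$. Pinsker's inequality, (5), and subadditivity of total variation over products give
$$\mathbb E\,\mathrm{TV}\big(\mu(Z^{1:k}\mid T),(K^TP)^{\otimes k}\big)\le\frac{k\theta}2+k\Big[P(r_P>R)+\big(1+1/\sqrt2\big)\theta\Big]\le k\eta_n.$$
Averaging over $T$ proves (b). ∎

### A.2 Proof of Theorem 4.1

**Part (a) and the equivalence.** Take $g$ attaining the maximum in (1). On panel $Q$, an overseer who copies each report as its label earns $\mathbb E_{Q^{\otimes n}}g$. So (2) gives (a).

If no game prefers $Q$, take $R=R(P)$ and let $n\to\infty$. This gives $\delta(P,Q)=0$, and the minimum defining $\delta$ is attained by compactness. The other direction is gaming resistance.

**Part (b).** Take $n=\lceil6^4m^2\ell^2R/\varepsilon^4\rceil$, so that $\eta_n\le\varepsilon/2$ for every $P^{(j)}$. By (1) and (2), there are functions $g_j$ with
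$$b_j:=\mathbb E_{Q^{\otimes n}}g_j\ge V_{G_{g_j,n}}(P^{(j)})+\varepsilon/2.$$
Run $s=\lceil32\varepsilon^{-2}\ln(2h/\gamma)\rceil$ independent line-ups. Pay 1 if, for every $j$, the average of $g_j$ over the line-ups is at least $b_j-\varepsilon/4$. Otherwise pay 0.

On $Q$, copying fails with probability at most $h\exp(-s\varepsilon^2/8)\le\gamma$, by Hoeffding's inequality.

On $P^{(j)}$, let $v_i$ be the largest conditional expectation of $g_j$ that any labeling achieves, given the lists of the $i$th line-up. The $v_i$ are independent, lie in $[0,1]$, and have mean at most $b_j-\varepsilon/2$.

Now condition on all the lists and on the overseer's answer. The $s$ provenances remain independent, each with its own posterior law. So the $s$ values of $g_j$ are conditionally independent, with means at most $v_i$. Payment requires either that the average of the $v_i$ exceed its mean by $\varepsilon/8$, or that the average of $g_j$ exceed its conditional mean by $\varepsilon/8$. This has probability at most $2\exp(-s\varepsilon^2/32)\le\gamma$.

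The game uses $s(m+1)n$ tasks. ∎

### A.3 Proof of Theorem 4.2

In (a), the lower bound holds because the overseer can apply any local channel. The upper bound is Theorem 3.4(b).

In (b), continuity and gaming resistance pass to uniform limits. Conversely, suppose $F$ has both properties, and fix $\varepsilon>0$. Let $g$ be $F$ evaluated at the empirical law of $k$ rows. By uniform continuity, for large $k$ we have $|\mathbb E_{P^{\otimes k}}g-F(P)|\le\varepsilon$ for all $P$ on $\mathcal Z$. Since $\max_KF(KP)=F(P)$, this gives $|U_g-F|\le\varepsilon$.

It remains to make $\eta_n$ small uniformly in $P$. If $r_P(x)>R$, then some coordinate $x_a$ has marginal probability below $R^{-1/m}$. Hence
$$P(r_P>R)\le R^{-1/m}\sum_a|\mathcal Z_a|.$$
Take $R=\sqrt n$ and let $n\to\infty$ in (a). ∎

### A.4 Proof of Theorem 4.3

We first record Le Cam's randomization criterion in our normalization:
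$$\rho_Y=\min_K\mathrm{TV}\big(\mathrm{Law}(K(X_A),Y),\mathrm{Law}(X_B,Y)\big).\tag{7}$$
The inequality $\le$ holds because a reader of $X_A$ can apply $K$ and then act as a reader of $X_B$ would. For $\ge$, the minimax theorem gives a $[0,1]$-valued $w$ such that the right side equals $\mathbb Ew(Y,X_B)-\max_K\mathbb Ew(Y,K(X_A))$. The same identity holds for $S$.

The next lemma shows that post-processing the peers cannot conceal a gap in quality.

**Lemma A.1.** *Let $\delta=\delta(P_A,P_B)$. If $\delta=0$, then $\rho_Y=0$. Otherwise*
$$\rho_Y\le2\delta+\sqrt{\tfrac{\delta}{2}\big(3+\ln(1+R/\delta)\big)}.$$

*Proof.* Let $K_1\otimes K_2\otimes K_3$ attain $\delta$. Put
$$\Gamma=\mathrm{Law}(X_A,Y),\qquad\Gamma'=(\mathrm{id}\otimes K_3)\Gamma,\qquad\Gamma''=(K_2\otimes K_3)\Gamma.$$
Taking the marginals on coordinates $(2,3)$ and $(1,3)$ gives
$$\mathrm{TV}(\Gamma'',\Gamma)\le\delta,\qquad\mathrm{TV}\big((K_1\otimes\mathrm{id})\Gamma',\mathrm{Law}(X_B,Y)\big)\le\delta.\tag{8}$$
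Write $I(\cdot)$ for the Shannon mutual information of a joint law, and put $\kappa=I(\Gamma)-I(\Gamma'')$.

*Inverting $K_2$.* Let $(U,Y')\sim\Gamma'$ and $V=K_2(U)$. By the DPI,
$$I(U;Y'\mid V)=I(\Gamma')-I(\Gamma'')\le\kappa.$$
Let $K^\dagger$ be the conditional law of $U$ given $V$. The left side is the relative entropy from the law of $(U,V,Y')$ to the law obtained by redrawing $U$ from $K^\dagger(\cdot\mid V)$. By Pinsker's inequality,
$$\mathrm{TV}\big(\Gamma',(K^\dagger\otimes\mathrm{id})\Gamma''\big)\le\sqrt{\kappa/2}.$$
Use the channel $K_1K^\dagger$ in (7). With both parts of (8), this gives $\rho_Y\le2\delta+\sqrt{\kappa/2}$. If $\delta=0$, then $\kappa=0$ and we are done.

*Bounding $\kappa$.* Since $Y$ is obtained from $S$ through a channel, $r_\Gamma\le R$. For $a=1,2$, define $\alpha_a=\min\{1,\Gamma_a/\Gamma''_a\}$ from the marginals, with value 1 where the denominator vanishes. Put
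$$w(x,y)=\delta+r_\Gamma(x,y)\alpha_1(x)\alpha_2(y)\in[\delta,\delta+R].$$
Since $\Gamma''_a\alpha_a\le\Gamma_a$, we have $\mathbb E_{\Gamma_1''\otimes\Gamma_2''}w\le1+\delta$. The Donsker–Varadhan inequality and (8) give
$$I(\Gamma'')\ge\mathbb E_{\Gamma''}\ln w-\ln(1+\delta)\ge\mathbb E_\Gamma\ln w-\delta\ln(1+R/\delta)-\delta.$$
Moreover, $-\mathbb E_\Gamma\ln\alpha_a\le\sum_x(\Gamma''_a(x)-\Gamma_a(x))_+\le\delta$. Hence $\mathbb E_\Gamma\ln w\ge I(\Gamma)-2\delta$, and so $\kappa\le\delta(3+\ln(1+R/\delta))$. ∎

*Proof of the theorem.* For (a), identity (7) gives a channel $K$ with $KA=B$. Applying it to the first coordinate carries $P_A$ to $P_B$.

For (b), the bound in Lemma A.1 is increasing in $\delta$. It is below $\varepsilon$ at $\delta=c\varepsilon^2/\ln(2R/\varepsilon)$, for a small absolute constant $c$. So $\delta(P_A,P_B)$ is at least this large. Since $A(x\mid s)\le R\Pr(X_A=x)$, we have $R(P_A)\le R^2$. Now apply Theorem 4.1(b).

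For (c), suppose no game prefers $P_B$. Theorem 4.1 and Lemma A.1 give $\rho_Y=0$. Write $A_s,B_s,C_s$ for the laws of $X_A,X_B,Y$ given $S=s$. By (7), some $K$ satisfies
$$\sum_s\Pr(S=s)\,(KA_s-B_s)\otimes C_s=0.$$
If the $C_s$ are linearly independent, then $KA_s=B_s$ for all $s$, so $\rho_S=0$.

In the last case, $C_s=v_s^{\otimes|\mathcal S|}$ with $v_s=A_s\otimes B_s$. Merge sources having the same $v_s$. For $s'\ne s$, choose a linear functional that vanishes at $v_{s'}$ and not at $v_s$. Take the tensor product of these functionals over $s'$, padded with the sum-of-entries functional. It vanishes on every $C_{s'}$ except $C_s$. So the merged family is linearly independent, and the same argument applies. ∎

### A.5 Proof of Theorem 4.4

**Construction.** Let $q=2^{12}$, and let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Put
$$J=R/2,\qquad d=\left\lfloor\frac{\ell-\ln R}{2\ln q}\right\rfloor,\qquad D=q^{2d}.$$
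For large $C$ we have $d\ge\ell/(8\ln q)$. Both alphabets are $[J]\times\mathbb F_q^{2d}\times\mathbb F_2$, of size $M=RD\le e^\ell$.

Under $Q$, draw $j,u,v,b$ independently and uniformly, and let the reports be
$$(j,u,b)\qquad\text{and}\qquad(j,\ v,\ b+\mathrm{Tr}(u\cdot v)).$$
Write $u=(u_1,u_2)$ and $v=(v_1,v_2)$ with halves in $\mathbb F_q^d$. For $W\in GL_d(\mathbb F_q)$, let $E_W=\{u:u_1^\top Wu_2=1\}$. This set has density $p=(1-q^{-d})/q$ for every $W$.

For $\mathbf W=(W_1,\dots,W_J)$, let $P_{\mathbf W}$ be $Q$ conditioned on $u\in E_{W_j}$. Let $P$ be the case in which every $W_j$ is the identity. The local relabelings $u_2\mapsto W_j^{-1}u_2$ and $v_2\mapsto W_j^\top v_2$ preserve $u\cdot v$ and carry $P$ to $P_{\mathbf W}$.

**Part (a).** Under $P$, each possible pair has mass $1/(2JpD^2)$. The marginal masses are $1/(2JpD)$ and $1/(2JD)$, so the ratio is $2J=R$. The same computation with $p=1$ applies to $Q$. Both panels therefore have $f$-mutual information $f(R)/R+(1-1/R)f(0)$.

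**Part (b).** Let $P'=KP$ for a local channel $K$, viewed as an $M\times M$ matrix. Under $P$ the first agent uses $pM$ symbols, so $\operatorname{rank}P'\le M/q$. The entrywise inequality $P\le RP^-$ survives local channels, so $P'\le R\,P'_1\otimes P'_2$.

Call a symbol *light* if its marginal probability under $P'$ is at most $8/M$. At most $M/8$ symbols on each side are not light. Let $\bar P$ be $P'$ with those rows and columns set to zero. It has rank at most $M/q$, entries at most $64R/M^2$, and total mass at most 1. Hence its Frobenius norm is at most $8\sqrt R/M$.

Define
$$H\big((j,u,b),(j',v,b')\big)=\mathbf 1\{j=j'\}\,(-1)^{b+b'+\mathrm{Tr}(u\cdot v)}.$$
This is the tensor product of an identity matrix, a $2\times2$ matrix of norm 2, and a character table of norm $\sqrt D$. Its operator norm is therefore $2\sqrt D$. Bounding the trace norm of $\bar P$ by the square root of its rank times its Frobenius norm gives
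$$\langle\bar P,H\rangle\le2\sqrt D\cdot\sqrt{M/q}\cdot\frac{8\sqrt R}{M}=\frac{16}{\sqrt q}=\frac14.$$
Let $\bar H$ equal $H$ on pairs of light symbols and 0 elsewhere. We have shown that $\mathbb E_{P'}\bar H\le1/4$. The marginals of $Q$ are uniform and $H=1$ on its support, so $\mathbb E_Q\bar H\ge3/4$. Since $|\bar H|\le1$, it follows that $\mathrm{TV}(P',Q)\ge1/4$.

**Part (c).** We use the second-moment method. Draw the $W_j$ independently and uniformly, and let $\mathbf W'$ be an independent copy of $\mathbf W$. Put $\kappa(W,W')=\Pr_u(u\in E_W\cap E_{W'})/p^2$, which is at most $1/p\le2q$. Using $x\le e^{x-1}$,
$$
\begin{aligned}
1+\chi^2\big(\mathbb E_{\mathbf W}P_{\mathbf W}^{\otimes N}\,\big\|\,Q^{\otimes N}\big)&=\mathbb E\Big(\frac1J\sum_j\kappa(W_j,W_j')\Big)^N\\
&\le\Big(\mathbb E\,e^{(N/J)(\kappa(W,W')-1)}\Big)^J.
\end{aligned}\tag{9}
$$

Call $(W,W')$ *generic* if $W'-\lambda W$ has rank above $d/4$ for every $\lambda\in\mathbb F_q$. Counting factorizations shows that at most $q^{d^2/2}$ matrices have rank at most $d/4$. Also $|GL_d(\mathbb F_q)|\ge q^{d^2}/2$. So a pair fails to be generic with probability at most $2q^{1-d^2/2}$.

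If $Wu_2$ and $W'u_2$ are linearly independent, a uniform $u_1$ satisfies both equations with probability $q^{-2}$. Otherwise $u_2$ lies in $\ker(W'-\lambda W)$ for some $\lambda$. For a generic pair this has probability at most $q^{1-d/4}$. Hence, for generic pairs,
$$\kappa\le\frac{1+q^{3-d/4}}{(1-q^{-d})^2}\le1+q^{4-d/4}.$$

Suppose $N\le Jd^2/q$, which covers $N\le cR\ell^2$ for small $c$. Then $e^{2qN/J}\le e^{2d^2}\le q^{d^2/4}$. Splitting according to whether the pair is generic, the right side of (9) is at most
$$\Big(e^{(N/J)q^{4-d/4}}+2q^{1-d^2/4}\Big)^J\le\exp\big(Jd^2q^{3-d/4}+2Jq^{1-d^2/4}\big).$$
Here $J\le e^{\ell/C}$, $d\le\ell$ and $q^{-d/4}\le e^{-\ell/32}$. For large $C$ and small $c$, the $\chi^2$-divergence is therefore at most $e^{-2c\ell}$, and the total variation distance is at most $e^{-c\ell}$.

Consequently, every $g\in\mathcal G$ satisfies
$$\mathbb E_{Q^{\otimes N}}g\le\mathbb E_{\mathbf W}V(P_{\mathbf W})+e^{-c\ell}\le V(P)+e^{-c\ell},$$
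where the last step uses gaming resistance. ∎

### A.6 Proof of Proposition 4.5

**Construction.** A mean-zero random vector $\phi\in[-1,1]^{32}$ with finite support defines a panel as follows. The first report is $\phi$. The second is $(j,\zeta)$, uniform on $[32]\times\{\pm1\}$. Their joint density with respect to the product of these laws is $1+\zeta\phi_j$.

For $Q$, let $\phi_Q$ be uniform on the signed standard basis vectors. For $P$, let $\phi_P$ be 0 with probability $1/2$, and otherwise a uniform sign vector $\xi$.

**$Q$ is not a post-processing of $P$.** Consider $\sum_x\max_y\Pr(x\mid y)$, where $x$ and $y$ are the two reports. This is the exponential of the maximal leakage (Issa, Wagner and Kamath, 2020). A channel on $y$ averages the conditional laws, and a channel on $x$ cannot increase a sum of maxima. So local channels do not increase this quantity. It equals $1+\mathbb E\|\phi\|_\infty$, which is 2 for $Q$ and $3/2$ for $P$.

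**A convex-order comparison.** We claim that, for every $v\in\mathbb R^{32}$ and $c\ge0$,
$$\mathbb E(|\langle\phi_Q,v\rangle|-c)_+\le\mathbb E(|\langle\phi_P,v\rangle|-c)_+.\tag{10}$$
Put $w_j=(|v_j|-c)_+$. The left side is $\|w\|_1/32\le\|w\|_2/\sqrt{32}$. If $w\ne0$, we may assume by symmetry that $v_1=c+w_1$. With $\Sigma=\sum_{j\ge2}\xi_jv_j$, the right side is
$$\tfrac12\mathbb E(|v_1+\Sigma|-c)_+\ge\tfrac12\mathbb E(w_1+\Sigma)_+\ge\tfrac14\mathbb E|w_1\xi_1+\Sigma|\ge\frac{\|w\|_2}{4\sqrt2}.$$
The last step uses $|v_j|\ge w_j$ and the Khinchin inequality $\mathbb E|\langle\xi,a\rangle|\ge\|a\|_2/\sqrt2$ (Szarek, 1976). This proves (10).

A symmetric variable $U$ satisfies $\mathbb E|c+U|=|c|+\mathbb E(|U|-|c|)_+$ for every real $c$. On a finite set, a convex function is an affine function plus a nonnegative combination of functions $|c+\cdot\,|$. Therefore, for every convex $f$ and every $v$,
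$$\mathbb Ef(\langle\phi_Q,v\rangle)\le\mathbb Ef(\langle\phi_P,v\rangle).\tag{11}$$
The $f$-mutual information is $\mathbb Ef(1+\zeta\phi_j)$ under the product law, so (11) proves the first comparison.

**Games with two answers.** Given $\pi$, the displayed reports have density $\prod(1+\zeta\phi_j)$ with respect to independent draws, where the product runs over the displayed pairs that share a task. Each displayed $\phi$ occurs in at most one factor. Therefore
$$V_G=\mathbb Eu(\pi,0)+\mathbb E\,\Phi_+,\qquad\Phi=\sum_\pi\Pr(\pi)\big(u(\pi,1)-u(\pi,0)\big)\prod(1+\zeta\phi_j),$$
where the second expectation is over independent reports.

The function $\Phi$ is the same for both panels and is affine in each displayed $\phi$. Replace the copies of $\phi_Q$ by copies of $\phi_P$, one at a time. By (11), no replacement lowers $\mathbb E\,\Phi_+$. Hence $V_G(Q)\le V_G(P)$. ∎
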